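# HOW SMALL CAN A SMOOTHING CERTIFICATE BE? SHARP FLUCTUATIONS OF MINIMUM VERTEX COVER UNDER SPARSE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized smoothing has recently been used to certify combinatorial optimization (CO) solvers in 1-Wasserstein distance. The certificate depends on the spread of the solver's cost under noise, and its size has been assessed by sampling. We study how small it can be made for minimum vertex cover (MVC). First, we prove a concentration inequality for every $n$-vertex random graph whose edges appear independently, each with probability at least $\beta\le 1/2$. The optimal cost has variance
$$O\!\left(\frac1\beta\left(1+\frac{\ln\ln n}{\ln(1/\beta)}\right)\right).$$
This improves the classical bound $O(\beta^{-1}\ln(2+n\beta))$. It is optimal up to a constant when $\beta\le1/10$ and $1/\beta\le n\le\exp(\beta^{-O(1)})$. The proof compares the numbers of edges and vertices in the Fourier expansion of the cost. Second, we determine the worst-case certificate of an exact solver against $m$ edge flips. It is $\Theta(\sqrt{m\ln(1/\beta)/\beta})$ for sufficiently small noise rate $\beta$, $m\le\beta^{-1/2}$ and $1/\beta\le n\le e^{1/\beta}$. For solvers with additive error $\Delta$, both bounds hold up to an additive $\Delta$.

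## 1 INTRODUCTION

Randomized smoothing [11; 14] certifies a model through its behavior on noisy inputs. Recent work [1] brings this technique to CO solvers. For MVC, every pair of vertices is flipped with probability $\beta$, and the cumulative distribution function (CDF) of the solver's cost is recorded. An integral of this CDF bounds how far the cost distribution can move when an adversary flips $m$ pairs.

The experiments in [1] estimate this certificate for several solvers, including an integer programming solver. They leave open what certificate an accurate solver can achieve on every instance. Even the optimal cost fluctuates under smoothing, and the certificate charges for those fluctuations. We therefore need to know how widely the optimum of a smoothed worst-case graph can spread.

The standard general answer comes from Talagrand's inequality or the Efron–Stein inequality [17; 8]. Both bound the variance by the order of the independence number, which can be as large as $\beta^{-1}\ln(2+n\beta)$. We show that the correct worst-case order is $1/\beta$, even for graphs exponentially large in $1/\beta$. At $n=e^{1/\beta}$, the bound improves from $\beta^{-2}$ to $\beta^{-1}$. **Our contributions are as follows.**

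1) Concentration: We bound the variance and exponential moments of the optimal cost, assuming only independent edges of probability at least $\beta$ and vertex weights in $[0,1]$ (Theorem 3.1).

2) Certification: For $\beta\le1/4$ and $m\le\beta^{-1/2}$, we bound the certificate of [1] on every graph, for every solver with bounded additive error (Theorem 3.2).

3) Limits of improvement: Explicit instances show that both results are sharp in the ranges stated in the abstract (Theorem 4.1).

## 2 Preliminaries and Related Work

The closest works are [1], which defines the certificate, and the general concentration bounds in [17; 8]. Appendix A discusses further results and the origins of our tools. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

### 2.1 Randomized Smoothing

Let $M\sim\mathrm{Binomial}(m,\beta)$ and $L=(\beta/(1-\beta))^{m-2M}$, and let $q_L$ be the quantile function of $L$. For $t\in[0,1]$, put
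$$\underline T(t)=\int_0^tq_L,\qquad \overline T(t)=\int_{1-t}^1q_L,\qquad B_{m,\beta}(t)=\max\{t-\underline T(t),\ \overline T(t)-t\}.$$
Given a graph $H$, flip each unordered pair independently with probability $\beta$. Let $F_H$ be the CDF of the solver's cost on the resulting graph. Theorem 3.1 of [1] states that, if $H'$ differs from $H$ in $m$ pairs, then
$$W_1(F_H,F_{H'})\le \mathrm{Cert}_{m,\beta}(H):=\int_{\mathbb R}B_{m,\beta}(F_H(r))\,dr. \tag{1}$$

### 2.2 CO Problem Setting and Robustness Evaluation Metric

The vertex set $V$ has size $n\ge3$, and each vertex has a fixed weight in $[0,1]$. We write $\tau(G)$ for the minimum weight of a vertex cover and $\alpha(G)$ for the maximum weight of an independent set. Their sum is the total weight, so they have the same fluctuations.

A possibly randomized solver has *additive error* $\Delta$ if its cost on every graph $G$ always lies in $[\tau(G),\tau(G)+\Delta]$. We place no restriction on running time.

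### 2.3 Perturbation Model

A random graph is *$\beta$-noisy* if its edges appear independently, with arbitrary probabilities $p_e\in[\beta,1]$ for all pairs $e$. For $\beta\le1/2$, smoothing any graph gives a $\beta$-noisy graph, since then $p_e\in\{\beta,1-\beta\}$. So does adding each missing edge with probability $\beta$.

## 3 METHODOLOGY

Sec. 3.1 controls the optimal cost under noise. Sec. 3.2 converts this control into a bound on the certificate. All proofs are in Appendix B.

### 3.1 CONCENTRATION OF THE OPTIMAL COST

Write $\Lambda=\ln(1/\beta)+\ln\ln n$.

Theorem 3.1 (**Concentration under Binary Noise**). *Let $0<\beta\le1/2$ and let $G$ be $\beta$-noisy. For every $z\in[2,1/\beta]$ and every real $\lambda$ with $\lambda^2\le(\ln z)/(32z)$,*
$$\ln\mathbb E\,e^{\lambda(\tau(G)-\mathbb E\tau(G))}\le\frac{C\lambda^2\Lambda}{\beta\ln z}. \tag{2}$$
*In particular,*
$$\operatorname{Var}\tau(G)\le\frac C\beta\left(1+\frac{\ln\ln n}{\ln(1/\beta)}\right). \tag{3}$$

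Thus the variance is $O(1/\beta)$ whenever $\beta\le1/\ln n$, however inhomogeneous the graph is.

The proof expands an exponential of the optimum in the Fourier basis of the edge variables. Each Fourier term is indexed by a graph, and we estimate the density of these graphs in two ways.

Adding an edge $xy$ lowers $\alpha$ by exactly the smaller of the losses from deleting $x$ and deleting $y$. If $k$ vertices are important, then so are all $\binom k2$ pairs between them. This forces the Fourier graphs to have average degree at least of order $\beta k$.

On the other hand, the optimum is the first surviving entry in a list of small independent sets. An encoding argument then shows that small dense graphs carry little Fourier weight.

Together, the two estimates limit how many vertices remain important after part of the graph is resampled. Integrating over the amount of resampling gives (2).

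### 3.2 CERTIFIED ROBUSTNESS OF ACCURATE SOLVERS

The integral in (1) is sensitive to cost values of probability about $\beta^m$, so we use the exponential moments in (2).

Theorem 3.2 (**Uniform Bound on the Certificate**). *Let $0<\beta\le1/4$ and $1\le m\le\beta^{-1/2}$. For every $n$-vertex graph $H$ and every solver with additive error $\Delta$,*
$$\mathrm{Cert}_{m,\beta}(H)\le\Delta+C\sqrt{\frac{m\,(\ln(1/\beta)+\ln\ln n)}{\beta}}. \tag{4}$$

## 4 WORST-CASE INSTANCES

The following examples use unit weights. In both, about $1/\beta$ vertices generate the fluctuations and the others are padding.

Theorem 4.1 (**Matching Lower Bounds**).

*(a) For $0<\beta\le1/10$ and $n\ge1/\beta$, some $\beta$-noisy graph on $n$ vertices has $\operatorname{Var}\tau(G)\ge c/\beta$.*

*(b) There is an absolute constant $\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$ and $1/\beta\le n\le e^{1/\beta}$. Obtain $H$ from the complete graph on $n$ vertices by deleting all edges inside a set of $\lfloor1/\beta\rfloor$ vertices. For every $1\le m\le\beta^{-1/2}$ and every solver with additive error $\Delta$,*
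$$\mathrm{Cert}_{m,\beta}(H)\ge c\sqrt{\frac{m\ln(1/\beta)}\beta}-\Delta. \tag{5}$$

In the range of part (b), $\ln\ln n\le\ln(1/\beta)$. For an exact solver, (4) and (5) therefore give
$$\max_H\mathrm{Cert}_{m,\beta}(H)=\Theta\!\left(\sqrt{m\ln(1/\beta)/\beta}\right).$$
A solver can achieve a smaller order on all graphs only by accepting an additive error of this order.

The true distance in (1) is at most $m$ for an exact solver: use the same noise on both graphs, and note that one flip changes $\tau$ by at most one. On the instance in (b), the certificate therefore exceeds the true distance by a factor of at least $c\sqrt{\ln(1/\beta)/(m\beta)}$, even when the CDF is known exactly.

## 5 Conclusion and Outlook

For small $\beta$ and $1/\beta\le n\le e^{1/\beta}$, we have determined the worst-case order of the variance of MVC on $\beta$-noisy graphs. In the same range, we have determined the worst-case order of the certificate of an exact solver for $m\le\beta^{-1/2}$. The constants are large, so these bounds do not replace numerical certification on a particular benchmark. For fixed $\beta$, (3) gives $O(\ln\ln n)$. Our argument does not settle whether the variance is at most $C/\beta$ for all $n$.

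## A Related Work

### A.1 Certified Robustness

Likelihood-ratio certificates for Gaussian and discrete noise appear in [11; 14]. Wasserstein guarantees for smoothed output distributions appear in [18], which inspired [1]. We take the certificate of [1] as given and study its size.

### A.2 Concentration of the Independence Number

Two-point concentration is known for $G(n,p)$ with fixed $p$ [7], and down to $p=n^{-2/3+\varepsilon}$ [6]. It is also known for cliques in rank-one random graphs under conditions on the weights [5]. These results are stronger than ours in those particular models. For general graphons, [12] proves concentration of the clique number within a factor $1+o(1)$.

For arbitrary edge probabilities, the best published bound known to us is $\operatorname{Var}\alpha\le\mathbb E\alpha$ for unit weights, together with Talagrand's tails [17; 8]. Talagrand's inequality is also the localization tool in the recent study [2] of sparse $G(n,p)$. For $G(n,d/n)$ with $2\le d\le n/\ln n$, (3) replaces $O(n\ln d/d)$ by $O(n/d)$. We do not claim sharpness in that model as $d$ grows.

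The concentration bound in [9] concerns vertex covers of random subgraphs. There, pairs may have probability zero, and the variance can be linear in $n$.

### A.3 Techniques

Relating variance to the overlap of perturbed optimizers is central to Chatterjee's theory [10]. Our encoding adapts Razborov's proof [16] of Håstad's switching lemma [13]. Mansour [15] used that lemma to bound Fourier mass. The entropy step is in the spirit of [4], and the final doubling step follows [3]. What we add is the comparison of edge and vertex counts in Lemmas B.1 and B.2, and the differential inequality that it yields.

## B Proof Details of Theoretical Results

### B.1 Setup

Fix an integer $K\ge1$. For a graph $G'$ on a subset of $V$, let $a(G')$ be the maximum weight of an independent set with at most $K$ vertices. Define
$$g_x=a(G)-a(G-x)\in[0,1].$$
At most $K$ of the $g_x$ are nonzero, since such a vertex belongs to every optimal set. Changing any edges at one vertex changes $a$ by at most one.

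The independent sets of $G+xy$ are the independent sets of $G$ that omit $x$ or $y$. Hence, whether or not $xy$ is already an edge,
$$a(G+xy)=a(G)-\min\{g_x,g_y\}. \tag{6}$$

Generate $G$ from independent variables
$$X_e\sim\mathrm{Bernoulli}(\beta),\qquad Y_e\sim\mathrm{Bernoulli}\!\left(\frac{p_e-\beta}{1-\beta}\right),$$
including $e$ when at least one of them equals one. Products of the standardized nonconstant variables form an orthonormal basis $(\chi_J)$, indexed by sets $J$ of variables. Let $V(J)$ be the set of endpoints of all pairs represented in $J$. Put $v(J)=|V(J)|$, and let $d(J)$ be the number of $X$-variables in $J$.

For $\rho\in[0,1]$, let $W$ contain each vertex independently with probability $\rho$. Keep the variables of pairs inside $W$ and resample all others. A tilde denotes evaluation on the resulting variables. Orthogonality gives, for every function $\varphi$,
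$$\mathbb E[\varphi\tilde\varphi\mid W]=\sum_{V(J)\subseteq W}\hat\varphi(J)^2. \tag{7}$$

Fix $0<|\lambda|\le1/2$ and define
$$f=e^{\lambda a(G)},\qquad N(\rho)=\mathbb E[f\tilde f]=\sum_J\hat f(J)^2\rho^{v(J)},\qquad \Gamma=\ln\frac{N(1)}{N(0)}=\ln\frac{\mathbb Ef^2}{(\mathbb Ef)^2}.$$
For $\rho>0$, write $\langle\cdot\rangle_\rho$ for expectation when $J$ has probability $\hat f(J)^2\rho^{v(J)}/N(\rho)$.

### B.2 A Lower Bound on the Number of Edges

**Lemma B.1.** *Let $s=\langle v\rangle_\rho$. Then $s\le2\lambda^2K$ and*
$$\langle d\rangle_\rho\ge\frac{\beta s^2}{4\lambda^2}-\frac{\beta s}2. \tag{8}$$

*Proof.* Put $b=|1-e^{-\lambda}|$, so $b^2\le2\lambda^2$. Define
$$\gamma_x=|1-e^{-\lambda g_x}|\in[0,b],\qquad o_x=\frac{\gamma_x\tilde\gamma_x}{b^2}\mathbf 1\{x\in W\}\in[0,1],\qquad O=\sum_xo_x\le K.$$
Let $\bar o=\mathbb E[f\tilde fO]/N(\rho)$.

*Vertices.* The function $\varphi_x=f(G)-f(G-x)$ has the same coefficient as $f$ whenever $x\in V(J)$. By (7),
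$$\sum_{J:\,x\in V(J)}\hat f(J)^2\rho^{v(J)}\le\mathbb E[\varphi_x\tilde\varphi_x\mathbf 1\{x\in W\}]=b^2\,\mathbb E[f\tilde fo_x].$$
Summing over $x$ gives $s\le b^2\bar o\le2\lambda^2K$.

*Edges.* For $e=xy$, let $\varphi_e=f|_{X_e=0}-f|_{X_e=1}$. If $X_e\notin J$, then $\hat f(J\cup\{X_e\})^2=\beta(1-\beta)\hat\varphi_e(J)^2$. By (7),
$$\sum_{J\ni X_e}\hat f(J)^2\rho^{v(J)}=\beta(1-\beta)\,\mathbb E[\varphi_e\tilde\varphi_e\mathbf 1\{x,y\in W\}].$$
The expression inside the expectation is independent of $X_e$. We may therefore replace the factor $1-\beta$ by the indicator of $X_e=0$ inside it. When $x,y\in W$, both graphs share $X_e$. By (6), the right-hand side equals
$$\beta\,\mathbb E\big[f\tilde f\min\{\gamma_x,\gamma_y\}\min\{\tilde\gamma_x,\tilde\gamma_y\}\mathbf 1\{x,y\in W\}\big].$$
Here the indicator of $X_e=0$ has been dropped because the minima vanish when $X_e=1$. Since $\min\{\gamma_x,\gamma_y\}\ge\gamma_x\gamma_y/b$, this quantity is at least $\beta b^2\,\mathbb E[f\tilde fo_xo_y]$.

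Now sum over pairs and use $\sum_{x<y}o_xo_y\ge(O^2-O)/2$. Jensen's inequality under the density $f\tilde f/N(\rho)$ gives
$$\langle d\rangle_\rho\ge\beta b^2(\bar o^2-\bar o)/2.$$
If $s>b^2$, then $\bar o\ge s/b^2>1$, and this implies (8). If $s\le b^2$, the right-hand side of (8) is nonpositive. ∎

### B.3 An Upper Bound on the Number of Edges

**Lemma B.2.** *Put $\ell=\ln(352K)$. For every $z>1$,*
$$\langle d\rangle_\rho\ln z\le\ell\langle v\rangle_\rho+2z\beta\langle v^2\rangle_\rho+\Gamma+\lambda^2. \tag{9}$$

*Proof.* We first prove that, for each $r\ge1$,
$$\sum_{v(J)=r}\hat f(J)^2z^{d(J)}\le\lambda^2(176K)^re^{2z\beta r^2}\,\mathbb Ef^2. \tag{10}$$

*Step 1: Vertex differences.* For $U\subseteq V$ with $|U|=r$, define
$$\psi_U(G)=\sum_{P\subseteq U}(-1)^{|U\setminus P|}f\big(G[(V\setminus U)\cup P]\big).$$
Every term with $P\ne U$ ignores all variables at some vertex of $U$. Thus $\hat\psi_U(J)=\hat f(J)$ whenever $V(J)=U$.

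For a set $A$ of pairs inside $U$, let $\partial_A$ be the iterated difference in the variables $X_e$, $e\in A$. Parseval's identity and Cauchy–Schwarz give
$$\sum_{J\supseteq\{X_e:\,e\in A\}}\hat\psi_U(J)^2=(\beta(1-\beta))^{|A|}\,\mathbb E(\partial_A\psi_U)^2\le(2\beta)^{|A|}\sum_{A'\subseteq A}\mathbb E\,\psi_U(G+A')^2.$$
For the inequality, $\partial_A\psi_U$ is a signed sum of $2^{|A|}$ terms. The term indexed by $A'$ has the law of $\psi_U(G+A')$ conditioned on $X_e=0$ for all $e\in A$. That event has probability $(1-\beta)^{|A|}$.

Set $R=\binom r2$ and $\theta=2z\beta$. Multiplying by $z^{|A|}$ and summing over $A$ yields
$$\sum_{V(J)=U}\hat f(J)^2z^{d(J)}\le(1+\theta)^R\sum_{A\subseteq\binom U2}\theta^{|A|}\,\mathbb E\,\psi_U(G+A)^2. \tag{11}$$

Each graph in the definition of $\psi_U(G+A)$ has $a$-value between $a(G-U)$ and $a(G)$, hence within $r$ of $a(G)$. Subtracting $f(G)$ from every term leaves the alternating sum unchanged. Therefore
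$$\psi_U(G+A)^2\le\big(2^r|\lambda|re^{|\lambda|r}\big)^2f(G)^2\le\lambda^2\,44^rf(G)^2. \tag{12}$$

*Step 2: Counting nonzero differences.* Fix $G$. We claim that
$$\#\{(U,A):|U|=r,\ |A|=j,\ \psi_U(G+A)\ne0\}\le(4K)^r\binom Rj. \tag{13}$$

List the independent sets of $G$ of size at most $K$, including the empty set, in order of decreasing weight with fixed tie-breaking. Given $U$, $A$ and $P\subseteq U$, call a listed set *dead* if it contains a vertex of $U\setminus P$ or a pair of $A$. The first set that is not dead attains $a((G+A)[(V\setminus U)\cup P])$.

For fixed $U$ and $A$, the following decision tree finds that set by querying membership in $P$.

1. Call a listed set *known dead* if it contains a queried vertex outside $P$, or a pair of $A$ whose endpoints have both been queried.
2. Let $S$ be the first listed set that is not known dead.
3. If all vertices of $S\cap U$ have been queried, return $S$. Otherwise query the remaining ones as one batch and repeat.

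Each leaf describes a subcube of choices of $P$ on which the value is constant. A leaf that leaves some vertex of $U$ unqueried contributes zero to the alternating sum. So if $\psi_U(G+A)\ne0$, some run queries all of $U$.

Choose such a run and label the vertices $1,\dots,r$ in query order. For each label, record:

- the position of the vertex in the current set $S$, using a fixed order of $V$;
- whether the vertex belongs to $P$;
- whether it ends its batch.

Also record $A$ as a graph on the labels. There are at most $(4K)^r\binom Rj$ records.

Given $G$, the record determines $(U,A)$. Indeed, the vertices already decoded, their membership bits, and the recorded edges between their labels determine the next set $S$. The positions then identify the next batch. This proves (13).

Summing (11) over $U$ and applying (12) and (13) gives the bound $\lambda^2(176K)^r(1+\theta)^{2R}\,\mathbb Ef^2$. This implies (10).

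*Step 3: Averaging.* Multiply (10) by $e^{-\ell r-2z\beta r^2}$ and sum over $r\ge1$. Including $J=\emptyset$ and using $\rho\le1$, we obtain
$$\left\langle e^{d\ln z-\ell v-2z\beta v^2}\right\rangle_\rho\le\frac{N(0)+\lambda^2N(1)}{N(\rho)}\le1+\lambda^2e^\Gamma\le e^{\Gamma+\lambda^2}.$$
Jensen's inequality gives (9). ∎

### B.4 Proof of Theorem 3.1

*Step 1: An entropy bound.* We show that
$$\ln\frac{N(\rho)}{N(0)}\le11\langle v\rangle_\rho. \tag{14}$$
Let $h=\sum_J\rho^{v(J)/2}\hat f(J)\chi_J$. This is the average of $f$ over the resampling with parameter $\sqrt\rho$. Hence $h>0$, and changing the variables at one vertex changes $h$ by a factor of at most $e^{1/2}$.

Write $\operatorname{Ent}(\varphi)=\mathbb E[\varphi\ln\varphi]-\mathbb E\varphi\ln\mathbb E\varphi$. Order $V$ and group the variables into independent blocks by their larger endpoint. With all blocks except block $x$ fixed,
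$$\operatorname{Ent}_x(h^2)\le\frac{\operatorname{Var}_x(h^2)}{\mathbb E_xh^2}\le\frac{4\max h^2}{\min h^2}\operatorname{Var}_x(h)\le11\operatorname{Var}_x(h).$$
Entropy tensorizes: $\operatorname{Ent}(\varphi)\le\sum_x\mathbb E\operatorname{Ent}_x(\varphi)$ for independent blocks [8]. A set $J$ meets at most $v(J)$ blocks, so
$$\operatorname{Ent}(h^2)\le11\sum_Jv(J)\hat h(J)^2=11N(\rho)\langle v\rangle_\rho.$$
Jensen's inequality under the density $h^2/\mathbb Eh^2$ gives $\operatorname{Ent}(h^2)/\mathbb Eh^2\ge\ln(\mathbb Eh^2/(\mathbb Eh)^2)$. Since $\mathbb Eh^2=N(\rho)$ and $(\mathbb Eh)^2=N(0)$, (14) follows.

*Step 2: A differential inequality.* Suppose $2\le z\le1/\beta$ and $0<\lambda^2\le(\ln z)/(32z)$. In particular $|\lambda|\le1/2$. Put
$$\kappa=\frac{\beta\ln z}{16\lambda^2},\qquad s(u)=\langle v\rangle_{e^{-u}}\quad(u\ge0).$$
Then $2z\beta\le\kappa$ and $\lambda^2\le1/(16\kappa)$. Differentiation gives
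$$s=-\frac{\mathrm d}{\mathrm du}\ln N(e^{-u}),\qquad \langle v^2\rangle_{e^{-u}}=s^2-s',\qquad s'\le0.$$
Lemmas B.1 and B.2 imply
$$4\kappa s^2-\tfrac12\beta(\ln z)s\le\ell s+2z\beta(s^2-s')+\Gamma+\lambda^2.$$
Using $2z\beta\le\kappa$, $z\beta\le1$ and $\beta\ln z\le\ell$, we get
$$3\kappa s^2\le2\ell s+\Gamma+\lambda^2-2s'. \tag{15}$$

Let $s_0=2\ell/\kappa+\sqrt{(\Gamma+\lambda^2)/\kappa}$. If $s(u)>s_0$, then $s>s_0$ throughout $[0,u]$. On that interval, (15) gives $-2s'\ge\kappa s^2$, that is, $(1/s)'\ge\kappa/2$. In all cases, for $u>0$,
$$s(u)\le s_0+\frac2{\kappa u}. \tag{16}$$

*Step 3: Integration.* Use $s\le2\lambda^2K$ on $[0,1/K]$, (16) on $[1/K,1]$, and (14) at $\rho=e^{-1}$. Since $\ell\ge\ln352$,
$$\Gamma\le\int_0^1s(u)\,du+11s(1)\le2\lambda^2+12s_0+\frac{2\ln K+22}\kappa\le12s_0+\frac{6\ell}\kappa.$$
Moreover, $s_0\le2\ell/\kappa+\sqrt{\Gamma/\kappa}+1/(4\kappa)$ and $12\sqrt{\Gamma/\kappa}\le\Gamma/2+72/\kappa$. Thus $\Gamma/2\le(30\ell+75)/\kappa$, and
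$$\Gamma\le\frac{86\ell}\kappa\le\frac{1400\lambda^2\ell}{\beta\ln z}. \tag{17}$$

Let $\Psi(\lambda)=\ln\mathbb Ee^{\lambda(a-\mathbb Ea)}$, so that $\Gamma=\Psi(2\lambda)-2\Psi(\lambda)$. Apply (17) at $\lambda/2^i$, multiply by $2^{i-1}$, and sum over $i\ge1$. The sum telescopes and $2^i\Psi(\lambda/2^i)\to0$. Therefore
$$\Psi(\lambda)\le\frac{700\lambda^2\ell}{\beta\ln z}\qquad\text{for }\lambda^2\le\frac{\ln z}{8z}. \tag{18}$$

*Step 4: Removing the size limit.* Choose $K=\lceil2+4\beta^{-1}\ln n\rceil$, so $\ell\le C\Lambda$. For $k\ge K$, the probability that $G$ has an independent set of $k$ vertices is at most
$$n^ke^{-\beta k(k-1)/2}\le e^{-\beta k^2/4}.$$
Weights are at most one, so $\zeta=\alpha(G)-a(G)\ge0$ satisfies $\Pr(\zeta\ge t)\le e^{-\beta t^2/4}$ for $t>0$. By the standard equivalence of sub-Gaussian tail and moment bounds [8],
$$\ln\mathbb Ee^{\lambda(\zeta-\mathbb E\zeta)}\le C\lambda^2/\beta\qquad\text{for all }\lambda.$$
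Apply Cauchy–Schwarz to $\alpha=a+\zeta$, using (18) at $2\lambda$. Since $\Lambda\ge\ln z$, this proves (2) for $\alpha$, and replacing $\lambda$ by $-\lambda$ proves it for $\tau$. Taking $z=1/\beta$ and $\lambda\to0$ gives (3). ∎

### B.5 Proof of Theorem 3.2

Since $\mathbb EL=1$, we have $\underline T(1-t)=1-\overline T(t)$, and hence $B_{m,\beta}(t)=B_{m,\beta}(1-t)$. Also $0\le L\le\beta^{-m}$. With $D=m\ln(1/\beta)\ge1$, it follows that
$$B_{m,\beta}(t)\le\min\{1,\ e^D\min(t,1-t)\}. \tag{19}$$

Apply Theorem 3.1 with
$$z=\beta^{-1/2},\qquad\lambda=\frac{\ln(1/\beta)}8\sqrt{\frac{m\beta}\Lambda}.$$
These values are admissible because $\beta\le1/4$, $m\le\beta^{-1/2}$ and $\Lambda\ge\ln(1/\beta)$. The right-hand side of (2) is at most $CD$.

Let $\mu$ be the expected optimal cost of the smoothed graph. Markov's inequality gives, for $t\ge0$,
$$F_H(\mu-t)\le e^{CD-\lambda t},\qquad1-F_H(\mu+\Delta+t)\le e^{CD-\lambda t}.$$
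By (19),
$$\mathrm{Cert}_{m,\beta}(H)\le\Delta+2\int_0^\infty\min\{1,e^{(C+1)D-\lambda t}\}\,dt=\Delta+\frac{2((C+1)D+1)}\lambda.$$
Since $D/\lambda=8\sqrt{m\Lambda/\beta}$, this proves (4). ∎

### B.6 Proof of Theorem 4.1

Let $n_0=\lfloor1/\beta\rfloor$, with $\beta\le1/10$. Write $\Pr_p$ for the law of $G(n_0,p)$ and $\mu_p$ for its expected independence number. Call a pair *pivotal* if changing its status changes $\alpha$. A pair is pivotal whenever its endpoints have no other edges. For $p\le2\beta$, this has probability at least $(1-2\beta)^{2/\beta}\ge e^{-5}$.

*Part (a).* Keeping only the Fourier coefficients of single edges gives
$$\operatorname{Var}\alpha(G(n_0,\beta))\ge\binom{n_0}2\beta(1-\beta)e^{-10}\ge c/\beta.$$
Add $n-n_0$ vertices, each adjacent to all others with probability one. The graph remains $\beta$-noisy and its independence number is unchanged.

*Part (b).* Put $D=m\ln(1/\beta)$. We take $\beta_0$ small enough for the estimates below. They are uniform in $m$, since $\ln(1/\beta)\le D\le\beta^{-1/2}\ln(1/\beta)$.

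*Step 1: The certificate controls a quantile range.* Let $\eta=e^{-D/4}$. Chernoff's bound gives $\Pr(M\ge m/2)\le(4\beta)^{m/2}\le\eta$. Reweighting by $L$ turns $M$ into a $\mathrm{Binomial}(m,1-\beta)$ variable, so $\mathbb E[L\mathbf 1\{M\ge m/2\}]\ge1-\eta$. Hence $\overline T(t)\ge1-\eta$ for $t\ge\eta$. By the symmetry of $B_{m,\beta}$ and $\eta\le1/4$,
$$B_{m,\beta}(t)\ge1/4\qquad\text{for }\eta\le t\le1-\eta. \tag{20}$$

*Step 2: The quantile range is long.* Let $\delta=\sqrt{\beta D/8}\le1$ and $p=\beta(1+\delta)$. The derivative of the mean with respect to the edge probability is minus the expected number of pivotal pairs. Therefore
$$\mu_\beta-\mu_p\ge\delta\beta\binom{n_0}2e^{-5}\ge c\sqrt{D/\beta}.$$
Vertex exposure and the Efron–Stein inequality give $\operatorname{Var}\alpha\le n_0$ under both laws. Thus the event $\mathcal E=\{\alpha\le\mu_p+2\sqrt{n_0}\}$ satisfies $\Pr_p(\mathcal E)\ge3/4$.

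The Kullback–Leibler divergence of $\Pr_p$ from $\Pr_\beta$ is at most
$$\binom{n_0}2\frac{(\delta\beta)^2}{\beta(1-\beta)}\le\frac D8.$$
By data processing, it is at least $\Pr_p(\mathcal E)\ln(1/\Pr_\beta(\mathcal E))-\ln2$. Hence $\Pr_\beta(\mathcal E)\ge e^{-D/6-1}\ge2\eta$.

Consider the interval $I=(\mu_p+2\sqrt{n_0},\ \mu_\beta-2\sqrt{n_0})$. Its length is at least $c\sqrt{D/\beta}$, because $D$ is large. The preceding bound and Chebyshev's inequality show that
$$3/4\le{\Pr}_\beta(\alpha\ge r)\le1-2\eta\qquad\text{for }r\in I. \tag{21}$$

*Step 3: The padding rarely matters.* Let $G$ be the smoothed version of $H$, and let $V_0$ be the set whose edges were deleted. Then $G[V_0]$ has law $G(n_0,\beta)$, and every other pair is absent with probability $\beta$.

Put $k=\lceil n_0/10\rceil$. A $k$-set with $j\ge1$ vertices outside $V_0$ has at least $j(k-1)/2$ pairs not contained in $V_0$. The probability that some such set is independent is at most
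$$2^{n_0}\sum_{j\ge1}\big(n\beta^{(k-1)/2}\big)^j\le e^{-1/\beta},$$
where we used $n\le e^{1/\beta}$ and the smallness of $\beta$.

The number of edges in $G[V_0]$ is binomial with mean at most $n_0/2$. Since $\alpha(G[V_0])$ is at least $n_0$ minus this number, Chernoff's bound gives $\Pr(\alpha(G[V_0])<k)\le e^{-c/\beta}$. Consequently,
$$\Pr\big(\alpha(G)\ne\alpha(G[V_0])\big)\le e^{-1/\beta}+e^{-c/\beta}\le\eta.$$

By (21), the CDF $F^*$ of $\tau(G)=n-\alpha(G)$ lies in $[\eta,1-\eta]$ on an interval of length $|I|$. A solver with additive error $\Delta$ satisfies $F^*(r-\Delta)\le F_H(r)\le F^*(r)$. So $F_H$ lies in $[\eta,1-\eta]$ on a set of measure at least $|I|-\Delta$. Now (20) gives
$$\mathrm{Cert}_{m,\beta}(H)\ge\frac{|I|-\Delta}4,$$
which proves (5). ∎
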